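# Algebraic multigrid with Kaczmarz smoothing: Divergent two-grid examples in tomography

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the two-grid algorithm, proposed by C. Popa, which combines a least squares coarse grid correction with $\nu$ Kaczmarz sweeps of parameter $\omega\in(0,2)$. We show that it can diverge for full column rank matrices of ray-pixel intersection lengths on an $N\times N$ image. For $2\times2$ pixel aggregation, even $N\ge4$ and any $\nu,\omega$, every equispaced parallel-beam scan with enough views and a fine enough detector spacing has an ordering whose spectral radius exceeds an absolute constant greater than 1. For $N\ge3$ and every fixed coarse space of dimension $2\le p<N^2$, we construct ordered scans with $m$ rays whose spectral radius is at least of order $\sqrt m$. For aggregation with normalized rows, even $N\ge6$ and sufficiently large $m$, the worst spectral radius lies between $\sqrt{m\tau}/100$ and $1+\sqrt{m\tau}$, where $\tau=\nu\omega/(2-\omega)$. A last family, with $N^2+1$ unnormalized rows, gives divergence for every ordering, for each $\nu$ and all but finitely many $\omega$.

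**MS Classification:** 65F10, 65F20, 65N55, 65R32

**Key words and phrases:** algebraic multigrid, Kaczmarz relaxation, correction step, image reconstruction, divergence, parallel transport.

## 1 Introduction

The classical convergence proof for Algebraic Multigrid (AMG), which goes back to Brandt [1], compares the errors $e,\hat e,\bar e$ before the correction, after it, and after the relaxation. Besides an approximation property, it needs two inequalities in one and the same norm $\|\cdot\|_1$.

**Smoothing property:** for some $\alpha\ge0$ and a second norm $\|\cdot\|_2$,
$$\|\bar e\|_1^2\le\|\hat e\|_1^2-\alpha\|A\hat e\|_2^2. \tag{1}$$

**Correction error reduction:**
$$\|\hat e\|_1\le\|e\|_1. \tag{2}$$

In [9], Popa began to extend this theory to rectangular systems, with computerized tomography as the intended application. He proved (1) for Kaczmarz relaxation in the Euclidean norm. He also proved that a least squares correction step does not increase the residual, and he gave $2\times2$ pixel aggregation as an example of a coarse grid. The two estimates use different norms, so convergence of the combined algorithm was left open. The programme was continued in the reports [4, 10], whose texts we have not been able to consult.

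We prove that the two estimates cannot be improved to a general convergence theorem, even for tomographic matrices. All our matrices have full column rank. They therefore satisfy the smoothing theorems of [9] and both of its assumptions on the correction step. Nevertheless the spectral radius of the two-grid iteration exceeds 1, so no norm satisfies (1) and (2) together.

It is known that a non-orthogonal correction can enlarge the error, and that enough relaxation compensates for this under suitable hypotheses [7, 11]. Here too, any one matrix is solved once the number of sweeps is large enough. Our results show that this number cannot be bounded in terms of the image size, the relaxation parameter and the condition number. The divergent V-cycles of Wong [13] have another cause, since the exact two-grid method does not diverge in his setting. The tight estimates of Yu and Diakonikolas [14] concern Kaczmarz relaxation without a coarse grid. We know of no earlier divergence theorem for the algorithm of [9].

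Several of our tools are classical. Slow convergence for neighbouring views was analysed by Hamaker and Solmon [2]. The transport associated with a slowly varying projection is that of Kato [3], and products of unrestricted orthogonal projections were characterized by Kuo and Wu [5]. What we add is that the rows of tomographic matrices already produce every rotation fixing a given row. Lemma 3 was suggested by Mairhuber's theorem [6] on the failure of unique interpolation in two dimensions.

The paper is organized as follows. Section 2 contains the definitions and an upper bound. In section 3 we describe Kaczmarz relaxation along a path of rays. In section 4 we treat finely sampled equispaced scans, with a constructed ordering. In section 5 we obtain unbounded amplification for every fixed proper coarse space of dimension at least 2. We then give two examples for pixel aggregation: one attains the upper bound up to an absolute factor, and the other applies to all orderings.

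## 2 The two-grid algorithm - definitions and an upper bound

Let $A$ be an $m\times n$ matrix of full column rank with nonzero rows $A_i$, written as column vectors. Let $I_p^n$ be an $n\times p$ interpolation of full column rank, let $V$ be its range, and put $A_p=AI_p^n$. Assumption 1 of [9] is this formula for $A_p$. Assumption 2 of [9] holds because $A^+A=I$.

From now on all norms are Euclidean or spectral. We write $P_X$ for the orthogonal projection onto a subspace $X$, and $\Pi_u=I-uu^T$ for a unit vector $u$.

**Two-grid algorithm.** Fix $\nu\ge1$ and $\omega\in(0,2)$. Replace $x$ by $x+I_p^nA_p^+(b-Ax)$, and then perform $\nu$ times the sweep
$$x\leftarrow x+\omega\,\frac{b_i-\langle A_i,x\rangle}{\|A_i\|^2}A_i,\qquad i=1,\dots,m. \tag{3}$$

The iteration matrix is
$$E=Q^\nu(I-T),\qquad T=I_p^nA_p^+A,\qquad Q=(I-\omega u_mu_m^T)\cdots(I-\omega u_1u_1^T), \tag{4}$$
where $u_i=A_i/\|A_i\|$. The vector $Te$ minimizes $\|A(v-e)\|$ over $v\in V$. Since the rows span $\mathbb R^n$, we have $\|Q\|<1$. We denote the spectral radius by $\rho$ and put
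$$\tau=\frac{\nu\omega}{2-\omega}.$$

**Remark 1** The difference of two runs is propagated by $E$. If $\rho(E)>1$, then for every $b$ the iterates are unbounded for all starting vectors outside a proper affine subspace. This remains true with the extended relaxations KE and KERP of [9], because their auxiliary sequence does not depend on $x$.

**Theorem 1** *If the rows of $A$ have norm 1, then for every coarse space*
$$\rho(E)\le1+\sqrt{m\tau}. \tag{5}$$

**Proof.** With $r=b_i-\langle A_i,x\rangle$, one step of (3) increases $\|x\|^2$ by
$$2\omega rb_i-\omega(2-\omega)r^2\le\frac{\omega}{2-\omega}\,b_i^2 .$$
For $b=Ae$, the result of $\nu$ sweeps from $x=0$ is $e-Q^\nu e$. Hence $\|e-Q^\nu e\|\le\sqrt\tau\,\|Ae\|$. As $\|A\|\le\sqrt m$, we get $\|AQ^\nu e\|\le(1+\sqrt{m\tau})\|Ae\|$. Finally, $\|A(I-T)e\|\le\|Ae\|$. ∎

The image is the square $[0,N]^2$, with $N\ge3$ and $n=N^2$. The pixel $[i,i+1]\times[j,j+1]$ corresponds to the canonical basis vector $g_{ij}\in\mathbb R^n$.

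**Definition 1** A **ray** is a line $\ell$ which meets the open square and is not a grid line. The vector of its intersection lengths with the pixels is $a(\ell)$, and $u(\ell)=a(\ell)/\|a(\ell)\|$. A **scan** is a finite ordered list of rays. Its **unnormalized** matrix has the rows $a(\ell)$, and its **normalized** matrix has the rows $u(\ell)$. For even $N$, the **aggregation space** consists of the images which are constant on each coarse pixel $[2i,2i+2]\times[2j,2j+2]$.

The aggregation space is that of [9, section 5.1]. Normalization changes $T$, but not $Q$. We often identify a ray with its row.

We describe lines by $(x-N/2)\cos\theta+(y-N/2)\sin\theta=s$. The pairs $(\theta,s)$ which give rays form a connected open set $\Omega\subset\mathbb R^2$. On $\Omega$, the maps $a$ and $u$ are locally Lipschitz.

**Remark 2** The rays whose chords lie strictly on one side of a grid line span all images supported on that side. By symmetry it is enough to consider $y>k$. Take the lines $y=s+\mu x$ with $0<\mu<1/(2N)$, and decrease $s$ from $N$ to $k+1/2$. The pixels with $j\ge k$ are first met at the distinct values $s=j+1-\mu i$, which gives a triangular system. In particular, the rays span $\mathbb R^n$.

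## 3 Kaczmarz relaxation along a path of rays

**Lemma 1** *There are parallel rays $\ell_s$, $s\in J$, a division of the interval $J$ into consecutive closed intervals $J_0,\dots,J_r$, and three-dimensional subspaces $U_0,\dots,U_r$ with the following properties.*

*(i) On $J_k$ the vector $a(\ell_s)$ is affine in $s$ and belongs to $U_k$. For $s$ interior to $J_k$, the map $u$ sends a neighbourhood of $\ell_s$ in $\Omega$ diffeomorphically onto an open subset of the unit sphere of $U_k$.*

*(ii) $\dim(U_k\cap U_{k+1})\ge2$.*

*(iii) The space $U_0$ and the vectors $a(\ell_s)$, $s\in J$, together span $\mathbb R^n$.*

**Proof.** Consider a line $\xi x+\eta y=s$ with $\xi,\eta>0$. At its crossings with $x=i$ and $y=j$, the quantity $\xi x$ equals $i\xi$ and $s-j\eta$, respectively. The intersection lengths are the consecutive differences of these numbers, multiplied by $\sqrt{\xi^2+\eta^2}/(\xi\eta)$. Thus $a$ is this factor times $L(\xi,\eta,s)$, where the linear map $L$ changes only when the line passes through a grid vertex. If the chord meets two vertical and two horizontal grid lines, the boundary included, then the differences determine $\xi,\eta,s$. In that case $L$ is injective.

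Fix an irrational $\lambda\in(1,1+1/N)$. Let $\ell_s$ be the line $x+\lambda y=s$, and let
$$J=[\,3/2,\ (1+\lambda)N-3/2\,].$$
We check the condition on the chord. By central symmetry we may assume $s\le(1+\lambda)N/2$. If $s\le N$, the chord meets $x=0,1$ and $y=0,1$. If $s>N$, it runs from a height above 2 on the left side to a height below 1 on the right side, so the condition holds again.

Divide $J$ at the values where $\ell_s$ contains a grid vertex. Let $L_k$ be the linear map on $J_k$ and let $U_k$ be its range. This gives (i). At a division point the line contains exactly one vertex. By continuity, $L_k$ and $L_{k+1}$ agree on the two-dimensional space of triples describing lines through that vertex. This gives (ii).

Finally, $U_0=\operatorname{span}(g_{00},g_{10},g_{01})$. The other pixels are first met at the distinct values $s=i+\lambda j$, all interior to $J$. This gives (iii). ∎

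We call the rays in the neighbourhoods of (i) the *interior rays* of $U_k$. Their positive multiples form an open subset of $U_k$. We put $S_k=U_0+\dots+U_k$, so that $S_r=\mathbb R^n$.

A *path* is a Lipschitz map $[0,1]\to\Omega$. If $u(t)$ is the unit row along it, its *transport* is $W=W(1)$, where
$$W'(t)=\big(u'u^T-uu'^T\big)W(t),\qquad W(0)=I. \tag{6}$$
Each $W(t)$ is a rotation and $W(t)u(0)=u(t)$. If $u(t)$ stays in a subspace, then $W(t)$ is the identity on its orthogonal complement.

Concatenating paths multiplies their transports, and reversing a path inverts its transport. Thus a *detour*, which goes to some ray and returns the same way, leaves the transport unchanged. For a subspace $X$, let $SO(X)$ be the group of rotations which are the identity on $X^\perp$.

**Proposition 1** *For every ray $\ell$, each element of $SO(u(\ell)^\perp)$ is the transport of a closed path based at $\ell$.*

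**Proof.** The transports of closed paths based at $\ell$ form a group. Call a subspace $S\ni u(\ell)$ *full at $\ell$* if this group contains $SO(S\cap u(\ell)^\perp)$. By conjugation, fullness is preserved along any path whose rows stay in $S$.

Near an interior ray of $U_k$, equation (6) is the usual parallel transport on a two-dimensional sphere. A small loop rotates the tangent plane by the area it encloses, and these rotations generate all rotations of that plane. Hence $U_k$ is full at $\ell_s$ for all $s\in J_k$.

Suppose that $S_k$ is full at the common endpoint of $J_k$ and $J_{k+1}$, and let $u$ be the unit row there. Put $X=S_k\cap u^\perp$ and $Y=U_{k+1}\cap u^\perp$. By Lemma 1(ii), they share a unit vector $w$. We claim that $SO(X)$ and $SO(Y)$ generate $SO(X+Y)$.

This is clear if $Y\subset X$. Otherwise $Y=\operatorname{span}(w,x+v)$, with $x\in X$ and $0\ne v\perp X$. Write $w\wedge v=wv^T-vw^T$. The Lie algebra of the generated group contains $w\wedge(x+v)$ and $w\wedge x$, hence $w\wedge v$. Conjugation by $SO(X)$ gives $x'\wedge v$ for all $x'\in X$, which proves the claim.

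So $S_{k+1}$ is full on $J_{k+1}$. By induction $\mathbb R^n$ is full at some ray, and therefore at every ray, since $\Omega$ is connected. ∎

**Proposition 2** *Fix a path with transport $W$, and numbers $L$ and $\vartheta<1$. Consider times $0=t_0\le\dots\le t_M=1$, unit vectors $v_k$ and parameters $\omega_k$ such that*
$$t_{k+1}-t_k\le\delta,\qquad\|v_k-u(t_k)\|\le\delta,\qquad\sum_k\|v_{k+1}-v_k\|\le L,\qquad|1-\omega_k|\le\vartheta .$$
*Then, as $\delta\to0$ and uniformly over these choices,*
$$(I-\omega_Mv_Mv_M^T)\cdots(I-\omega_0v_0v_0^T)\longrightarrow W\,\Pi_{u(0)}. \tag{7}$$

**Proof.** Let $\|x_0\|=1$, $r_k=\langle v_k,x_k\rangle$ and $x_{k+1}=x_k-\omega_kr_kv_k$. Then $\|x_k\|\le1$ and
$$|r_{k+1}|\le\vartheta|r_k|+\|v_{k+1}-v_k\|.$$
It follows that $\sum_k|r_k|\le(1+L)/(1-\vartheta)$ and $|r_M|\le\vartheta^M+O(\delta)$. Since $M\ge1/\delta$, we obtain $\langle u(1),x_{M+1}\rangle\to0$.

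Let $w_0\perp u(0)$ be a unit vector and put $w(t)=W(t)w_0$. Then $w\perp u$ and $w'=-\langle u',w\rangle u$. With $t_{M+1}=1$,
$$\langle w(t_{k+1}),x_{k+1}\rangle-\langle w(t_k),x_k\rangle=-\int_{t_k}^{t_{k+1}}\langle u',w\rangle\langle u,x_{k+1}\rangle\,dt-\omega_kr_k\langle w(t_k),v_k\rangle .$$
In the integral $|\langle u,x_{k+1}\rangle|\le|r_k|+O(\delta)$, and in the last term $|\langle w(t_k),v_k\rangle|\le\delta$. Summation gives
$$\langle Ww_0,x_{M+1}\rangle=\langle w_0,x_0\rangle+O(\delta).$$
Together with the component along $u(1)$, this proves (7). ∎

## 4 Divergence for equispaced parallel-beam scans

The *equispaced scan* with $q$ views and detector spacing $\Delta$ consists of all rays with
$$\theta=j\pi/q\quad(0\le j<q),\qquad s\in\Delta\mathbb Z,$$
each taken once. In this section the rows are unnormalized.

As $\Delta\to0$, the matrix $(\pi\Delta/q)A^TA$ tends to a matrix $H_q$. This is a Riemann sum of the continuous function $\theta\mapsto\int aa^Tds$, so
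$$H_q\longrightarrow H=\int_0^\pi\!\!\int aa^T\,ds\,d\theta\qquad(q\to\infty). \tag{8}$$
The matrix $H$ is positive definite by Remark 2. Its entry for two pixels $P,P'$ is
$$\int_P\int_{P'}|X-Y|^{-1}\,dX\,dY,$$
by the usual formula for the normal operator of the Radon transform [8].

Let $T_H$ be the $H$-orthogonal projection onto $V$, and put
$$\rho_*(V)=\sup_{\ell}\ \big\|\Pi_{u(\ell)}(I-T_H)\Pi_{u(\ell)}\big\|. \tag{9}$$
This number does not depend on $\nu$ or $\omega$.

**Theorem 2** *Let $N\ge3$ and $1\le p\le n-2$. If $HV\ne V$, then $\rho_*(V)>1$. Moreover, fix $\rho_0<\rho_*(V)$, $\nu\ge1$ and $\omega\in(0,2)$. For every sufficiently large $q$, and every sufficiently small $\Delta$ (depending on $q$), the equispaced scan has full column rank and has an ordering with $\rho(E)>\rho_0$.*

**Proof. Step 1.** We show that $\rho_*>1$. The null space of $T_H$ is $(HV)^\perp\ne V^\perp$, so $T_H$ does not vanish on $V^\perp$. Choose two rays whose projections onto $V^\perp$ are linearly independent. The two corresponding spaces $V^\perp\cap u^\perp$ span $V^\perp$. So for one of these rays there is $y\in V^\perp\cap u^\perp$ with $T_Hy\ne0$.

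Since $u\notin V$, the vector $v=\Pi_uT_Hy$ is nonzero. For $x=y-tv\in u^\perp$ we have
$$\langle x,T_Hx\rangle=-t\|v\|^2+O(t^2).$$
This is negative for small $t>0$, and hence $\rho_*>1$.

**Step 2.** Choose a ray $u$ and a unit vector $x\perp u$ with $\mu=\|\Pi_u(I-T_H)x\|>\rho_0$. Some plane rotation in $u^\perp$ sends $\Pi_u(I-T_H)x$ to $\mu x$. Let $R$ be the rotation in the same plane through $1/\nu$ of that angle. Then
$$(R\Pi_u)^\nu(I-T_H)x=\mu x. \tag{10}$$

By Proposition 1 there is a closed path based at $u$ with transport $R$. By adding detours, we arrange that its angle $\theta$ takes every value in $[0,\pi]$, and that it visits the centre line of every row and column of pixels.

**Step 3.** Call a view *oblique* if it is not parallel to an axis. For given $q$ we select the following points of the path:

- the points at the times $k/q$, $0\le k\le q$, with $\theta$ rounded to the nearest oblique multiple of $\pi/q$;
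- for each oblique view, one point with the angle of that view;
- for each axis-parallel view of the scan, one visit to each of its $N$ centre lines.

Listed by time, these give unit rows $v_0,\dots,v_M$. There are $O(q)$ of them and each rounding error is $O(1/q)$, so their total variation stays bounded. By Proposition 2,
$$Q_q=\Pi_{v_M}\cdots\Pi_{v_0}\longrightarrow R\Pi_u\qquad(q\to\infty). \tag{11}$$

**Step 4.** Fix $q$. We divide the rays of the scan into groups, one for each $v_k$, so that relaxation over the $k$-th group tends to $\Pi_{v_k}$ as $\Delta\to0$.

If $v_k$ is one of the centre lines, its group consists of all rays of its view in the same strip of pixels. They have the same unit row and their number tends to infinity, so the limit is $\Pi_{v_k}$.

If an oblique view occurs $d$ times in the list, split its rays into $d$ classes by the detector index modulo $d$, and assign one class to each occurrence. Consider an occurrence with offset $s_0$, and number the rays of its class by increasing offset. Take first the even-numbered rays above $s_0$, in increasing order. Then take all odd-numbered rays in decreasing order, and finally the remaining even-numbered rays in increasing order.

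Within an oblique view, $u$ is Lipschitz and is constant near both ends. The chosen order therefore samples two successive detours based at $s_0$. Proposition 2 gives the limit $\Pi_{v_k}$.

Concatenating the groups gives an ordering of the whole scan with $Q\to Q_q$. The assertion now follows from (8), (10), (11) and the continuity of the spectral radius. ∎

**Remark 3** The condition $HV\ne V$ is also necessary for a limiting spectral radius above 1. If $HV=V$, then $T_H$ is an orthogonal projection, and every ordering satisfies $\rho(E)\le\|I-T\|\to1$ in the same iterated limit. In both cases the condition number of $A$ tends to $\sqrt{\operatorname{cond}(H)}$, which depends only on $N$.

**Corollary 1** *There is an absolute constant $\rho_0>1$ such that the conclusion of Theorem 2 holds for the aggregation space, for all even $N\ge4$, all $\nu\ge1$ and all $\omega\in(0,2)$.*

**Proof.** If $z$ is the indicator of $[0,2]^2$, the formula for the entries of $H$ gives $\langle Hz,g_{20}\rangle>\langle Hz,g_{30}\rangle$. Thus $HV\ne V$ and $\rho_*>1$ for each $N$. It remains to bound $\rho_*$ away from 1 for large $N$.

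Let $Z$ be the two-dimensional space of coarse images with mean zero, supported on the corner coarse pixel $[0,2]^2$ and its two edge neighbours. A nonzero $z\in Z$ has a nonzero first moment $D$. The entries of $Hz$ are the pixel means of the potential $\varphi(X)=\int z(Y)|X-Y|^{-1}dY$, which does not depend on $N$. At infinity,
$$\varphi=O(|X|^{-2}),\qquad\partial_1\varphi=\partial_1\frac{\langle D,X\rangle}{|X|^3}+O(|X|^{-4}).$$

The first estimate bounds $\|Hz\|/\|z\|$ independently of $N$. The second shows that $\partial_1\varphi$ has a fixed nonzero sign on some distant coarse pixel of the positive quadrant. Hence $P_{V^\perp}Hz\ne0$ for large $N$. The norm of this vector is nondecreasing in $N$, and $Z$ has finite dimension. So there are absolute constants $N_0$ and $c\in(0,1]$ with
$$\|P_{V^\perp}Hz\|\ge c\|Hz\|\qquad(z\in Z,\ N\ge N_0).$$

Write $Hz=y_c+y_f$ with $y_c\in V$ and $y_f\in V^\perp$. Since $T_H^THz=Hz$, we have $\langle y_c,T_Hy_f\rangle=\|y_f\|^2$. For $t=c^2/2$ and $x=y_f-ty_c$, this gives
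$$\langle x,T_Hx\rangle=t^2\|y_c\|^2-t\|y_f\|^2\le-\frac t2\|y_f\|^2\le-\frac{c^2}8\|x\|^2 .$$
These vectors $x$ form a two-dimensional space, which meets every $u^\perp$ nontrivially. Therefore $\rho_*\ge1+c^2/8$ for $N\ge N_0$. ∎

## 5 Unbounded amplification by the correction step

For a fixed finite set of rows, the matrices $T$ stay bounded over all positive row weights [12]. To make them unbounded we change the weights and move one ray at the same time.

**Lemma 2** *Let $A$ depend on $\epsilon>0$ and have full column rank. Suppose that $A^TA$ is a positive multiple of $\Phi_\epsilon^T\Phi_\epsilon+\epsilon^2A_0^TA_0$, where $A_0$ is fixed and, as $\epsilon\to0$,*
$$\Phi_\epsilon\to\Phi,\qquad V\cap\ker\Phi=\operatorname{span}(z),\qquad\Phi_\epsilon z/\epsilon\to\zeta,\qquad A_0z\ne0.$$
*Let $\zeta_0$ be the component of $\zeta$ orthogonal to $\Phi V$. Then*
$$\epsilon T\longrightarrow\frac{z\,\zeta_0^T\Phi}{\|\zeta_0\|^2+\|A_0z\|^2}. \tag{12}$$

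**Proof.** Write $Te=\beta z/\epsilon+v$ with $v\in V\cap z^\perp$. The pair $(\beta,v)$ minimizes a quadratic function whose coefficients converge to those of
$$\|\beta\zeta+\Phi v-\Phi e\|^2+\beta^2\|A_0z\|^2 .$$
The quadratic part of the limit is positive definite, so the minimizers converge. Eliminating $v$ in the limit gives $\beta=\langle\zeta_0,\Phi e\rangle/(\|\zeta_0\|^2+\|A_0z\|^2)$. ∎

**Definition 2** Linearly independent rays $\phi_1,\dots,\phi_p$ are **critical** for $V$ if:

- the vectors of $V$ orthogonal to $\phi_2,\dots,\phi_p$ form a line $\operatorname{span}(z)$;
- $\langle\phi_1,z\rangle=0$, but every neighbourhood of $\phi_1$ in $\Omega$ contains a ray not orthogonal to $z$.

In this case $P_V\phi_2,\dots,P_V\phi_p$ form a basis of $V\cap z^\perp$. So there is a vector
$$0\ne\psi=\sum_{i=1}^pc_i\phi_i\in V^\perp,\qquad c_1\ne0. \tag{13}$$
In other words, the rays are dependent on the coarse grid and independent on the fine one.

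**Lemma 3** *If $N\ge3$ and $2\le p<n$, every coarse space $V$ of dimension $p$ has critical rays.*

**Proof.** We use the notation of Lemma 1. Put $X=P_VU_0$ and $d=\dim X$.

**Case 1: $d<\min(3,p)$.** By Lemma 1(iii), the vector $P_Va(\ell_s)$ leaves $X$ as $s$ runs through $J$. Let $s_*$ be the end of the maximal initial interval on which it belongs to $X$, and put $\phi_1=a(\ell_{s_*})$. For small $t>0$ we have $a(\ell_{s_*+t})=\phi_1+tw$, with $P_Vw\notin X$.

Choose $d$ interior rays of $U_0$ whose projections span $X$ and whose own span does not contain $\phi_1$. Both conditions hold generically, because $d<3$. Add $p-1-d$ rays whose projections, together with $X$ and $P_Vw$, span $V$. Call these $p-1$ rays $\phi_2,\dots,\phi_p$.

Their projections are independent. Since $P_V\phi_1\in X$, a representation of $\phi_1$ by these rays could involve only the first $d$ of them, which was excluded. The vector $z$ is orthogonal to $X$ and not to $w$. So the rays are critical.

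**Case 2: $d=\min(3,p)$.** We first find a space $U=U_k$ and rays $\phi_3,\dots,\phi_p$, with independent projections onto $V$, such that
$$Y=U\oplus\operatorname{span}(\phi_3,\dots,\phi_p)\quad\text{satisfies}\quad\dim Y=p+1,\quad P_VY=V. \tag{14}$$

For $p=2$, take $U=U_0$. For $p\ge3$, let $k$ be the largest index such that $P_V$ is injective on $S_k$. We have $k<r$ because $p<n$. Choose rays $\phi_4,\dots,\phi_p$ so that
$$F=U_k\oplus\operatorname{span}(\phi_4,\dots,\phi_p)$$
contains $S_k$ and is mapped bijectively onto $V$ by $P_V$. Put $F'=\operatorname{span}(\phi_4,\dots,\phi_p)+V^\perp$, so that $F'\cap U_k=\{0\}$.

The space $U_{k+1}$ is not contained in $F$, by the choice of $k$. It is not contained in $F'$, by Lemma 1(ii). Hence it has an interior ray $\phi_3\notin F\cup F'$. This gives (14) and the independence of the projections.

The kernel of $P_V$ on $Y$ is a line. Its generator has a nonzero component $w$ in $U$, because $P_V\phi_3,\dots,P_V\phi_p$ are independent. Take an interior ray $\phi_2$ of $U$ not parallel to $w$. Take an interior ray $\phi_1$ proportional to $\phi_2+tw$, for a small $t\ne0$.

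The rays $\phi_1,\dots,\phi_p$ are independent. The kernel lies in their span, but not in the span of $\phi_2,\dots,\phi_p$. So $z$ is determined up to a factor, and $\langle\phi_1,z\rangle=0$. Since $P_VY=V$, the vector $z$ is not orthogonal to $U$. Thus there are rays arbitrarily near $\phi_1$ which are not orthogonal to $z$. ∎

The next statement holds for both scalings of the rows.

**Proposition 3** *Let $\phi_1,\dots,\phi_p$ be critical, with $z,\psi,c_i$ as above, and let $\sigma>\sum_i|c_i|$. Let $A_0$ be the matrix of a scan of full column rank which contains these rays. Let $Q_0$ be its sweep matrix, with an additional exact projection for each $\phi_i$ inserted after one occurrence of that ray. Then for large $m$ there are scans with $m$ distinct rays and full column rank such that $Q\to Q_0$ and*
$$\frac{\rho(E)}{\sqrt m}\ge\frac{|\langle\psi,Q_0^\nu z\rangle|}{2\sigma\|A_0z\|}-o(1). \tag{15}$$
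*For given $\nu_0$ and $\vartheta<1$, the same scans serve uniformly for all $\nu\le\nu_0$ and $|1-\omega|\le\vartheta$.*

**Proof.** Choose $\theta_i>0$ with sum 1 such that $\sigma_0^2=\sum_ic_i^2/\theta_i\le\sigma^2$. Numbers close to $|c_i|/\sum_j|c_j|$ will do. Put
$$\epsilon=m^{-1/2},\qquad t=\sigma_0\|A_0z\|/|c_1|.$$
After changing the sign of $z$ if necessary, the intermediate value theorem gives rays $\phi_1^\epsilon\to\phi_1$ with $\langle\phi_1^\epsilon,z\rangle=t\epsilon$.

At the $i$-th place of insertion put $k_i$ copies of $\phi_i$, using $\phi_1^\epsilon$ for $i=1$. Choose the $k_i$ so that the total number of rays is $m$ and $k_i/m\to\theta_i$. Since $(1-\omega)^{k_i}\to0$, we have $Q\to Q_0$.

We apply Lemma 2 to $A^TA/m$. The limit $\Phi$ has the rows $\sqrt{\theta_i}\,\phi_i$, and $\zeta=(t\sqrt{\theta_1},0,\dots,0)^T$. The orthogonal complement of $\Phi V$ is spanned by the unit vector $w$ with entries $c_i/(\sigma_0\sqrt{\theta_i})$. Thus $\zeta_0=\pm\|A_0z\|w$ and $\Phi^Tw=\psi/\sigma_0$. By (12),
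$$\epsilon E\longrightarrow\mp\frac{Q_0^\nu z\,\psi^T}{2\sigma_0\|A_0z\|}.$$

Taking the spectral radius of this matrix of rank at most one gives (15). All limits are uniform in the stated range of parameters. Finally, $E$ depends continuously on the rays as long as the column rank is full. So a sufficiently small displacement makes the rays distinct. ∎

**Theorem 3** *Let $N\ge3$, and let $V$ be any fixed coarse space of dimension $2\le p<n$. Fix $\nu_0\ge1$, $\vartheta<1$ and either scaling of the rows. There is $c>0$, depending on these data, such that for every sufficiently large $m$ some scan with $m$ distinct rays and full column rank satisfies*
$$\|Q\|\le1-c,\qquad\rho(E)\ge c\sqrt m \tag{16}$$
*for all $1\le\nu\le\nu_0$ and all $|1-\omega|\le\vartheta$.*

**Proof.** Take critical rays from Lemma 3, and a ray $u$ parallel to neither $z$ nor $\psi$. Let $R$ be the rotation through an angle $\alpha$ in a plane of $u^\perp$ which contains $\Pi_uz$ and $\Pi_u\psi$. For a fixed angle $\alpha_0$,
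$$\langle\psi,(R\Pi_u)^\nu z\rangle=\|\Pi_u\psi\|\,\|\Pi_uz\|\cos(\nu\alpha-\alpha_0).$$
Choose $\alpha$ so that this is nonzero for $1\le\nu\le\nu_0$.

By Proposition 1 there is a closed path based at $u$ with transport $R$. Add detours to the critical rays and to $n$ linearly independent rays. Let $A_0$ be a sampling of this path which includes all of them. By Proposition 2, a sufficiently fine sampling keeps $|\langle\psi,Q_0^\nu z\rangle|$ bounded away from zero on the whole range of parameters. By compactness, $\|Q_0\|$ is bounded away from 1 there. Proposition 3 now gives (16). ∎

For these scans, Kaczmarz relaxation alone converges at a rate independent of $m$. The divergence is caused by adding the correction step.

### 5.1 An example attaining the upper bound

For pixel aggregation, Theorem 1 is sharp in all three parameters, up to an absolute factor. In particular, for sufficiently many rays the worst case grows like $\sqrt\nu$ with the number of sweeps.

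**Theorem 4** *Let $N\ge6$ be even, let $V$ be the aggregation space, and let the rows be normalized. Fix $\nu\ge1$ and $\omega\in(0,2)$. For every $m\ge m_0(N,\nu,\omega)$ there is a scan with $m$ distinct rays and full column rank such that*
$$\rho(E)\ge\frac1{100}\sqrt{\frac{m\nu\omega}{2-\omega}}. \tag{17}$$

**Proof. Step 1.** Let $z$ be the indicator of the coarse pixel $D=[2,4]^2$. Call a ray *exterior* if it misses the interior of $D$. By Remark 2, the exterior rays span all images which vanish on $D$.

Any two exterior rays are joined by a path of exterior rays. Indeed, let $h_D<h$ be the support functions of $D$ and of the image, taken about the centre of the image. The exterior rays are represented by $h_D(\theta)\le s<h(\theta)$, with a discrete set removed.

Put
$$u=\frac12\sum_{i+j=3}g_{ij},\qquad d=\frac1{\sqrt5}\sum_{i+j=4}g_{ij}.$$
The vector $u$ is the row of the exterior ray $x+y=4$. The rays $x+y=4+t$, $0\le t<1$, have the rows $u\cos\alpha+d\sin\alpha$, $0\le\alpha<\pi/2$. We have $\langle d,z\rangle=1/\sqrt5$.

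The exterior ray through $(0,1/2)$ and $(k,0)$ has a row proportional to $w_k=\sum_{i<k}g_{i0}$. Its mirror image gives $w_k'=\sum_{j<k}g_{0j}$. Consider
$$\psi=2u+2w_2-2w_5+w_6-w_4'. \tag{18}$$
The sum of $\psi$ over each coarse pixel is zero, so $\psi\in V^\perp$. Also $\langle d,\psi\rangle=-1/\sqrt5$.

The projections of $w_2,w_5,w_6,w_4'$ onto $V$ are independent. Complete these four rays by exterior rays until the projections form a basis of $V\cap z^\perp$. Together with $\phi_1=u$, we obtain critical rays. In terms of unit rows, (18) has
$$\sum_i|c_i|=4+2\sqrt2+2\sqrt5+\sqrt6<14 .$$

**Step 2.** For a large integer $K$, put
$$\alpha=(K\tau)^{-1/2},\qquad v=u\cos\alpha+d\sin\alpha,\qquad M=(I-\omega uu^T)(I-\omega vv^T).$$
The matrix $M$ is the identity on the orthogonal complement of $\operatorname{span}(u,d)$. On that plane its characteristic polynomial is
$$(\mu-1)\big(\mu-(1-\omega)^2\big)+\mu\,\omega^2\sin^2\alpha .$$
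One eigenvalue tends to $(1-\omega)^2<1$. The other is $1-\omega\alpha^2/(2-\omega)+O(\alpha^4)$. The corresponding spectral projections tend to $uu^T$ and $dd^T$. Consequently, as $K\to\infty$,
$$M^K\to\Pi_u-(1-e^{-1/\nu})dd^T,\qquad K\langle v,z\rangle^2\to\frac1{5\tau}. \tag{19}$$

**Step 3.** Form a path of exterior rays, based at $u$ and consisting only of detours. Let it visit the critical rays, a spanning set of exterior rays, and the four lines of slope $\pm1$ which touch $D$ at a corner. Sample the path finely, including all these rays.

After each of the four touching lines, insert a copy shifted slightly into $D$. Each copy meets exactly one pixel of $D$, and these four pixels are different. So the column rank is full. Finally append $K$ pairs $v,u$. This defines $A_0$.

Let the sampling step and the four shifts tend to zero, and let $K\to\infty$. By Proposition 2 and (19),
$$Q_0^\nu\to\Pi_u-(1-e^{-1})dd^T,\qquad\|A_0z\|^2\to\frac1{5\tau}.$$
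With $\sigma=14$, the quotient on the right of (15) therefore tends to
$$\frac{1-e^{-1}}{28\sqrt5}\sqrt\tau>0.01009\,\sqrt\tau .$$
Fix $A_0$ so that the quotient exceeds $\sqrt\tau/100$, and apply Proposition 3. ∎

### 5.2 An example for all orderings

The preceding scans have many rays in a chosen order. With unnormalized rows, as used in [9], neither feature is needed, apart from exceptional values of $\omega$. The cause is now one short ray at a corner of the image.

**Theorem 5** *Let $N\ge4$ be even, let $V$ be the aggregation space, and let the rows be unnormalized. There are sets of $n+1$ rays, depending on a small $\epsilon>0$ and of full column rank, with the following property. For each $\nu\ge1$ there is a finite set of exceptional values of $\omega$ such that, for every other $\omega\in(0,2)$ and every ordering of the rays,*
$$\lim_{\epsilon\to0}\epsilon\,\rho(E)>0. \tag{20}$$

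**Proof. Step 1.** Let $B=[0,4]\times[0,2]$. By Remark 2, choose $n-8$ rays which miss $B$ and span the images vanishing on $B$. Add the nine lines
$$x+y=\frac\epsilon{\sqrt2},\qquad y=\frac x2+\epsilon,\qquad y=\frac32,\qquad y=x-1+h,\qquad y=3-x+h,$$
where $h\in\{0,\epsilon^2,-\epsilon^2\}$.

The first line is the short ray, with row $\epsilon g_{00}$. The restrictions to $B$ of the last six lines span
$$g_{00}+g_{11},\quad g_{11}+g_{20},\quad g_{20}+g_{31},\quad g_{10}+g_{21},\quad g_{01}+g_{10},\quad g_{21}+g_{30}.$$
The short ray and the first three vectors give $g_{00},g_{11},g_{20},g_{31}$. The horizontal line then gives $g_{01}+g_{21}$. With the last three vectors, this yields the other four pixels of $B$. So the column rank is full.

**Step 2.** Let $\Phi_\epsilon$ consist of all rows except the short one, and let $A_0=g_{00}^T$. Let $z$ equal $1$ on $[0,2]^2$, $-1$ on $[2,4]\times[0,2]$, and $0$ elsewhere. All rows of $\Phi=\lim\Phi_\epsilon$ are orthogonal to $z$. A coarse image orthogonal to the first $n-8$ rays and to the horizontal line is already a multiple of $z$.

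Let $f$ be the canonical basis vector which corresponds to the ray $y=x/2+\epsilon$. A direct computation gives
$$\zeta=\lim_{\epsilon\to0}\Phi_\epsilon z/\epsilon=\sqrt5\,f,\qquad\Phi g_{00}=\frac{\sqrt5}2f .$$
We have $f\notin\Phi V$, since $\Phi v=f$ would force $v$ to be a multiple of $z$. Hence $\zeta_0\ne0$. By Lemma 2, $\epsilon T\to z\psi^T$, where $\psi$ is a positive multiple of $\Phi^T\zeta_0$. It follows that $\langle\psi,z\rangle=0$ and $\langle\psi,g_{00}\rangle>0$.

**Step 3.** For a fixed ordering, $Q$ tends to a matrix $Q_0$ which is polynomial in $\omega$, and
$$\epsilon\,\rho(E)\to|\langle\psi,Q_0^\nu z\rangle| .$$
The only limiting unit row not orthogonal to $z$ is $g_{00}$. Therefore
$$\langle\psi,Q_0^\nu z\rangle=-\nu\omega\langle\psi,g_{00}\rangle+O(\omega^2). \tag{21}$$
This polynomial is nonzero, so it has finitely many roots. There are finitely many orderings, and (20) follows. ∎

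**Remark 4** If $\nu=1$ and the short ray comes last, the remainder in (21) vanishes. Then (20) holds for every $\omega\in(0,2)$, including the classical choice $\omega=1$.

**Remark 5** Our theorems do not decide convergence for equispaced scans in their natural order. They also concern coarse spaces fixed before the rays are chosen, so they do not cover the matrix-dependent interpolation of [9, section 5.2].
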